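# A Bounded Number of Preannounced Revisions Suffices for Multi-stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Partially adaptive stochastic programs allow a plan to be revised only at a few dates fixed in advance. In experiments they nearly match fully adaptive multi-stage programs. We determine how many revisions are needed to guarantee this.

***Methodology/results:*** We consider Lipschitz Markov data in $\mathbb R^d$ and costs that are Lipschitz in the data. Decisions may be integer or continuous, and may be linked by arbitrary deterministic constraints. For light-tailed shocks, $\tilde O(d/\varepsilon^2)$ preannounced dates reduce the loss against the multi-stage optimum to $\varepsilon$ times the natural cost scale. The count depends on neither the number of periods nor the number of decisions, and $\Omega(d/\varepsilon^2)$ revisions are necessary. For independent increments with only a finite variance and fixed $d\ge2$, the worst-case number of dates is $\Theta(\varepsilon^{-(d+1)})$, while $\tilde O(d/\varepsilon^2)$ event-triggered revisions still suffice. The proofs construct an exact copy of the data process that is known in advance and stays close to the true path. They also yield scenario trees whose number of scenarios is independent of the number of periods.

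***Managerial implications:*** A revision calendar can be chosen from the volatility profile alone. Triggering revisions by events improves the worst-case rate in $\varepsilon$ only in the presence of rare large shocks.

## 1. Introduction

Planning under uncertainty requires a choice of how often to change the plan. A two-stage model fixes the strategic decisions at the outset. A multi-stage model reconsiders them every period, which suppliers, contractors and regulators may not accept. Basciftci, Ahmed and Gebraeel (2019) proposed an intermediate model, adaptive two-stage stochastic programming, in which each state variable is revised once, at a date chosen in advance. On most of their generation expansion instances, it recovered more than 85% of the gap between the two extremes.

This finding raises a general question. As the periods become finer and the decisions more numerous, must the number of revisions grow in order to stay close to the multi-stage optimum? Basciftci et al. also left open what can be said under stagewise independent randomness, and what changes when revision times may depend on the observations.

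Simple modifications of an optimal multi-stage policy do not answer these questions. Postponing an action to the next revision fails if the action is available in only one period. Averaging actions over the unobserved shocks destroys integrality. Simulating the unobserved shocks independently preserves feasibility, but the simulation errors accumulate.

We leave the policy unchanged and feed it a different input. This input has exactly the distribution of the true data, is known one full revision interval ahead, and has errors that cancel across intervals. Our contributions are as follows.

1. We show that $K$ preannounced revisions lose at most order $K^{-1/2}$, without any convexity or continuity in the decisions (Theorem 1). The rate in $K$ is optimal, and the dependence on the data dimension is optimal up to a factor $\log K$ (Theorem 3).
2. We show that event-triggered revisions achieve the same bound with only finite variances (Theorem 2). Preannounced dates do not: their optimal rate is $K^{-1/(d+1)}$ for $d\ge2$ (Theorem 4). The numbers of revisions needed under the two kinds of commitment can thus differ exponentially in $d$.
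3. We construct a scenario tree that approximates all programs on a given light-tailed data process, with a number of scenarios independent of the number of periods (Theorem 5).

Section 2 reviews related work, and Section 3 gives the formulation. Section 4 states the bounds. Section 5 presents the construction and the scenario tree, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

We begin with partially adaptive models. Huang and Ahmed (2009), Zou et al. (2018) and Basciftci et al. (2019) bound the value of adaptivity in capacity expansion through the structure of its single-resource subproblem. Kayacık et al. (2024) allow several preannounced revisions and develop decomposition methods. Wang et al. (2026) introduce $K$-revision programs, in which revision times depend on the scenario. They show that the relative loss can be arbitrarily large, although it is small in their applications. Liu et al. (2026) also observe numerically that a few revisions capture most of the value of adaptivity. To our knowledge, no earlier bound for general mixed-integer programs vanishes with $K$ uniformly in the number of periods.

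A second line of work coarsens the information structure for computational reasons. Kuhn (2008) bounds the effect of stage aggregation in convex programs. Bruneel et al. (2026) express the loss from coarsening as a sum of nodewise regrets. Pflug and Pichler (2026) construct trees of accuracy $\varepsilon$ in nested distance, with a number of scenarios of order $\varepsilon^{-dT}$ for $T$ periods. Cetin et al. (2025) avoid dependence on the horizon in computing policies for stochastic packing, but their policies adapt in every period. For controlled diffusions, Krylov (1999) and Jakobsen et al. (2019) obtain errors of order $K^{-1/6}$ and $K^{-1/4}$ from controls that are constant on $K$ intervals. Their setting is incomparable with ours: decisions may affect the volatility, but they cannot be constrained across time.

Our proofs use several existing ideas. Transferring a policy through a nonanticipative coupling underlies the nested distance and causal transport (Pflug and Pichler 2012, Backhoff et al. 2017). Splitting a random variable into independent summands by conditional sampling is known as thinning (Neufeld et al. 2023). Ruzsa and Székely (1983) construct noise that makes a signed measure nonnegative after convolution, and Pomatto et al. (2020) apply this to stochastic dominance. Our deconvolution results are quantitative statements in that spirit, with one noise serving a whole class of laws. Lou et al. (2024) obtain approximate Gaussian deconvolutions from the positive part of a signed kernel, as we do in Lemma 1(b). The new step is to split and rebuild one such noise repeatedly, so that the errors telescope.

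## 3. Formulation and Value of Limited Revisions

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on $d$. All spaces are standard Borel and all maps are Borel.

### 3.1. Generic structure

The periods are $t=0,\dots,T$. The shocks $\omega_1,\dots,\omega_T$ are independent and need not be identically distributed. Starting from a given $\xi_0$, the data $\xi_t\in\mathbb R^d$ follow

$$\xi_t=\xi_{t-1}+b_t(\xi_{t-1})+g_t(\xi_{t-1},\omega_t),\qquad \mathbb E\,g_t(z,\omega_t)=0\ \text{ for all } z. \tag{1}$$

The state decisions $x=(x_0,\dots,x_T)$ belong to an arbitrary nonempty set $\mathcal X$ and cost $F(x,\xi)$. Stage variables, which are local to a period and fully flexible, have been minimized out in $F$. The following assumptions hold throughout.

**Assumption 1.** There are $\alpha_t,\beta_t\ge0$ and $\sigma_t>0$ such that, for all $z,z'\in\mathbb R^d$,

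$$|b_t(z)-b_t(z')|\le\alpha_t|z-z'|,\qquad \|g_t(z,\omega_t)-g_t(z',\omega_t)\|_2\le\beta_t|z-z'|,\qquad \|g_t(z,\omega_t)\|_2\le\sigma_t .$$

**Assumption 2.** For each data path $z$, the function $F(\cdot,z)$ is finite and bounded below on $\mathcal X$. Moreover,

$$|F(x,z)-F(x,z')|\le\sum_tL_t|z_t-z'_t|\qquad\text{for all }x\in\mathcal X\text{ and all paths }z,z'.$$

We set

$$L=\sum_tL_t,\qquad \sigma^2=\sum_t\sigma_t^2,\qquad \alpha=\sum_t\alpha_t,\qquad \beta^2=\sum_t\beta_t^2,\qquad \Gamma=e^{2\alpha^2+2\beta^2}.$$

Independent increments give $\Gamma=1$. When a fixed planning horizon is divided more finely, the usual scalings make $L_t,\alpha_t,\beta_t^2,\sigma_t^2$ of order $1/T$, so all these totals stay bounded.

The shocks are *light-tailed* if $\mathbb E\exp(|g_t(z,\omega_t)|/\sigma_t)\le2$ for all $t$ and $z$. Gaussian increments satisfy this with $\sigma_t$ a constant multiple of their root mean square. Bounded increments satisfy it with $\sigma_t$ a constant multiple of their bound.

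A *policy* is a map $x=\pi(\omega)\in\mathcal X$ in which $x_t$ depends only on $\omega_1,\dots,\omega_t$. We compare the infimum of $\mathbb EF(x,\xi)$ over four classes.

- $V^{MS}$ allows all policies.
- $V^{TS}$ allows only constant policies.
- $V^{PA}(K)$ allows at most $K$ *preannounced* dates, chosen at the outset. Each $x_t$ depends only on the shocks up to the last date not later than $t$, and is constant if there is no such date.
- $V^{ET}(K)$ allows at most $K$ *event-triggered* revisions, as in Wang et al. (2026). In each period $t$ there is a plan $p^t\in\mathcal X$ that depends on $\omega_1,\dots,\omega_t$ and agrees with $x$ through period $t$. In every scenario, $p^t\ne p^{t-1}$ for at most $K$ values of $t$.

### 3.2. A motivating example: the newsvendor problem

Consider a multi-period newsvendor with independent demands, and let $\xi_t$ be cumulative demand. Assumption 2 holds with $L_t$ equal to the larger of the holding and backorder costs. It continues to hold if we add setup costs, batch sizes or period-specific ordering opportunities. Similarly, in generation expansion, a finite curtailment penalty makes the dispatch cost Lipschitz in demand.

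Suppose first that demands are identically distributed and that the revision intervals have equal length. During the first interval, run an optimal policy on simulated demands. During each later interval, run it on the actual demands of the preceding interval. The policy then sees a correctly distributed input, and its orders are known one interval ahead. The cumulative simulated and actual demands differ only by the initial simulated interval and one interval's worth of recent demands. The error is therefore of order $\sigma/\sqrt K$.

This replay is impossible when the demand distribution changes with time or with the state. Section 5 provides a replacement.

### 3.3. Value of revisions

The four values satisfy $V^{MS}\le V^{ET}(K)\le V^{PA}(K)\le V^{TS}$. Running a policy on an independent simulation of the shocks gives

$$V^{TS}-V^{MS}\le2e^{\alpha}L\sigma \tag{2}$$

(see Appendix A.4). By Theorem 3 below, the order $L\sigma$ is attained. We therefore measure losses in units of $L\sigma$.

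**Remark 1.** Some structure on the data is necessary, since bounded martingales can require a number of dates proportional to $T$. Let $T=2n+1$, and in period 1 reveal a uniform $u\in\{2,\dots,n+1\}$. The data move only in periods $u$ and $2n+3-u$, by independent fair signs. The planner must guess these moves in periods $s$ and $2n+3-s$, for some $s\in\{2,\dots,n+1\}$ of her choice, and pays the absolute errors. Then $L=3$ and $V^{MS}=0$. If $u$ is not a revision date, the first guess is blind when $s\le u$, and the second is blind when $s>u$. Hence $V^{PA}(K)\ge1-K/n$.

## 4. Analysis of the Number of Revisions

For $K\ge1$, define

$$\eta=\frac{\sigma}{\sqrt{K+1}},\qquad \kappa(d,K)=\frac{\min\{d,\ \sqrt d\,\log(2K)\}}{\sqrt K}.$$

The *equal-variance calendar* $t_1<\dots<t_m$ consists of the distinct values of $\min\{t:\sigma_1^2+\dots+\sigma_t^2\ge k\eta^2\}$ for $k=1,\dots,K$. Put $t_0=0$, $t_{m+1}=T+1$ and $J_k=\{t:t_k<t<t_{k+1}\}$. No threshold is crossed inside an interval $J_k$, so

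$$\sum_{t\in J_k}\sigma_t^2\le\eta^2,\qquad k=0,\dots,m. \tag{3}$$

### 4.1. Preannounced and event-triggered revisions

The following is our main result.

**Theorem 1.** *If the shocks are light-tailed, then*

$$V^{PA}(K)-V^{MS}\le C\,\Gamma L\sigma\,\kappa(d,K).$$

*The equal-variance calendar achieves this bound for every $\mathcal X$ and $F$.*

If revisions can be triggered by events, the tail condition is unnecessary.

**Theorem 2.** *Under Assumptions 1 and 2 alone, $V^{ET}(K)-V^{MS}\le C\,\Gamma L\sigma\,\kappa(d,K)$.*

One lower bound applies to both theorems.

**Theorem 3.** *For all $d,K\ge1$, there is a linear program with independent light-tailed increments and one scalar state variable per period such that*

$$V^{ET}(K)-V^{MS}\ge\frac{L\sigma}{28}\min\{1,\sqrt{d/K}\}.$$

For $\varepsilon<1/28$, a loss of at most $\varepsilon L\sigma$ therefore requires $\Omega(d/\varepsilon^2)$ revisions in the worst case. It is guaranteed by

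$$K=O\big(\Gamma^2\varepsilon^{-2}\min\{d^2,\ d\log^2(2\Gamma d/\varepsilon)\}\big).$$

**Remark 2.** Theorem 1 applies directly to adaptive two-stage programs. Split each state variable into at most $K+1$ tranches, where tranche $k$ vanishes outside periods $t_k,\dots,t_{k+1}-1$ and has the single revision point $t_k$. The resulting adaptive two-stage program approximates the multi-stage program within the bound of Theorem 1.

**Remark 3.** Theorem 1 also holds if $L_t$ in Assumption 2 is replaced by $(\lambda_t(z)+\lambda_t(z'))/2$, with $L=\sum_t\|\lambda_t(\xi)\|_2$, provided $V^{MS}$ is finite. This follows from Proposition 1 below and the Cauchy–Schwarz inequality. It covers multiplicative demand growth, with $\xi_t$ the logarithm of demand.

### 4.2. Preannounced revisions under rare large shocks

Without light tails, a bounded number of preannounced dates still suffices, but the rate changes.

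**Theorem 4.** *(a) Suppose that $g_t(z,\omega_t)$ does not depend on $z$. With no tail condition,*

$$V^{PA}(K)-V^{MS}\le C_d\,e^\alpha L\sigma\times\begin{cases}K^{-1/(d+1)},&d\ge2,\\ \sqrt{\log(2K)/K},&d=1.\end{cases}$$

*The equal-variance calendar achieves this bound.*

*(b) For all $d,K\ge1$, there is a capacity expansion problem with independent increments and one binary state variable per period such that*

$$V^{PA}(K)-V^{MS}\ge\frac{L\sigma}{700}\,K^{-1/(d+1)}.$$

Over programs with independent increments, accuracy $\varepsilon L\sigma$ thus requires at least $(700\varepsilon)^{-(d+1)}$ preannounced dates, against $\tilde O(d/\varepsilon^2)$ event-triggered revisions. Both lower bounds use a single state variable, so they remain valid when each state variable has its own revision times.

## 5. Solution Methodology

### 5.1. Reservoirs

The replay of Section 3.2 stores one interval of past shocks. We store a single random vector instead, from which any sufficiently small distribution can be extracted.

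Let $d_{TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. A probability law $\rho$ on $\mathbb R^d$ is a *$\delta$-reservoir* for a class $\mathcal M$ of laws if, for each $\mu\in\mathcal M$, there is a probability law $\nu$ with $d_{TV}(\rho,\mu*\nu)\le\delta$.

**Lemma 1.** *Let $\mathcal M$ be the class of laws $\mu$ on $\mathbb R^d$ with $\int e^{|y|}d\mu(y)\le3/2$.*

*(a) There is a $0$-reservoir $\rho$ for $\mathcal M$ with $\|R\|_2\le Cd$ for $R\sim\rho$.*

*(b) For each integer $\ell\ge1$, the law $N(0,36\ell^2I_d)$ is a $4e^{-\ell}$-reservoir for $\mathcal M$.*

### 5.2. A copy of the data that is known in advance

Algorithm 1 produces substitute shocks $\omega'$. They define substitute data $\xi'$ through (1), with $\xi'_0=\xi_0$.

---

**Algorithm 1 (Withdraw, Swap, Deposit).** The inputs are a law $\rho$, a tolerance $\delta$ and a threshold $\theta\in\{2\eta,\infty\}$. Draw $R_0\sim\rho$. For $k=0,\dots,m$, do the following.

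1. **Observe.** If $k\ge1$, set $\omega'_{t_k}=\omega_{t_k}$. Compute the noise-free path $\bar\xi_{t_k}=\xi'_{t_k}$ and $\bar\xi_t=\bar\xi_{t-1}+b_t(\bar\xi_{t-1})$ for $t\in J_k$.
2. **Prepare.** For $t\in J_k$, put $h_t=g_t(\bar\xi_{t-1},\cdot)$ and $N_t=\{|h_t|\le\theta\}$. Let $P_k$ be the product over $t\in J_k$ of the laws of $\omega_t$ conditioned on $N_t$. Put $M_k(v)=\sum_{t\in J_k}h_t(v_t)$. Choose a law $\nu_k$ and a joint law $\Pi_k$ of $(R,v,Y)$ with
$$R\sim\rho,\qquad (v,Y)\sim P_k\otimes\nu_k,\qquad \Pi_k\{R\ne M_k(v)+Y\}\le\delta.$$
3. **Withdraw.** Sample $(v^k,Y_k)$ from $\Pi_k$, conditionally on $R=R_k$.
4. **Swap.** In each period $t\in J_k$, if $\omega_t\in N_t$, set $(\omega'_t,w^k_t)=(v^k_t,\omega_t)$. Otherwise raise an *alarm* and set $(\omega'_t,w^k_t)=(\omega_t,v^k_t)$.
5. **Deposit.** Sample $R_{k+1}$ from $\Pi_k$, conditionally on $(v,Y)=(w^k,Y_k)$.

---

By maximal coupling, Step 2 is possible whenever $\rho$ is a $\delta$-reservoir for the law of $M_k$ under $P_k$.

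If $\theta=\infty$, there are no alarms, and all substitute shocks in $J_k$ are known at date $t_k$. If also $\delta=0$, the discrepancy $M_k(w^k)-M_k(v^k)$ between the true and substitute shocks equals $R_{k+1}-R_k$. These discrepancies telescope.

**Proposition 1.** *Take $\theta=2\eta$, or take $\theta=\infty$ if the shocks are light-tailed. Let $\rho$ be a reservoir from Lemma 1 scaled by $9\eta$, with $\ell=\lceil5\log(2K)\rceil$ in case (b). Then Algorithm 1 is well defined, and $\omega'$ has exactly the law of $\omega$. For the better of the two reservoirs,*

$$\max_t\|\xi_t-\xi'_t\|_2\le C\,\Gamma\sigma\,\kappa(d,K).$$

Theorems 1 and 2 follow by applying a multi-stage policy to $\omega'$.

### 5.3. Scenario tree formulation

A planner need not run Algorithm 1 or know a multi-stage policy. It is enough to solve one extensive formulation on the following tree.

**Theorem 5.** *Suppose that the shocks are light-tailed. For each $K\ge1$, there is a scenario tree with at most $(3K^3)^{dK}$ scenarios that branches only on the equal-variance calendar. The tree does not depend on $\mathcal X$ or $F$, and its current node is a function of the observed shocks. For every $\mathcal X$ and $F$:*

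*(a) the expected costs of any tree policy on the tree and under the true data differ by at most $C\Gamma L\sigma/\sqrt K$;*

*(b) the optimal value on the tree satisfies $|V^{tree}-V^{MS}|\le C\,\Gamma L\sigma\,\kappa(d,K)$.*

Thus $\exp\tilde O(\Gamma^2d^2/\varepsilon^2)$ scenarios give an implementable policy with loss at most $\varepsilon L\sigma$, for any number of periods and integer variables.

## 6. Conclusion

For Lipschitz Markov data, the number of revisions needed to approach the multi-stage optimum is governed by the dimension and tails of the uncertainty. It does not grow with the number of periods or with the complexity of the decisions. Under light tails, dates that divide the variance equally achieve the best possible worst-case rate in $K$. Under rare large shocks, event-triggered revisions can be exponentially fewer.

The guarantees are additive, and the constants have not been optimized. They require that violations of data-dependent constraints can be repaired at a Lipschitz cost. Two logarithmic gaps remain: a factor of at most $\log(2K)$ in the joint dependence on $d$ and $K$, and a factor $\sqrt{\log(2K)}$ in Theorem 4 when $d=1$. Extending the construction to decisions that affect the volatility of the data is also open.

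## References

Backhoff J, Beiglböck M, Lin Y, Zalashko A (2017) Causal transport in discrete time and applications. *SIAM J. Optim.* 27(4).

Basciftci B, Ahmed S, Gebraeel N (2019) Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. arXiv:1906.03513.

Bruneel R, Schuurmans M, Patrinos P (2026) Regret-based scenario-tree construction for multistage stochastic programs with deterministic constraints. arXiv:2610.32700.

Burkholder DL (1988) Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Huang K, Ahmed S (2009) The value of multistage stochastic programming in capacity planning under uncertainty. *Oper. Res.* 57(4).

Jakobsen ER, Picarelli A, Reisinger C (2019) Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.* 24.

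Kayacık SE, Basciftci B, Schrotenboer AH, Ursavas E (2024) Adaptive multistage stochastic programming. arXiv:2401.07701.

Krylov NV (1999) Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.* 4.

Kuhn D (2008) Aggregation and discretization in multistage stochastic programming. *Math. Program.* 113.

Liu X, Klibi W, Montreuil B (2026) Modular and mobile capacity planning for hyperconnected supply chain networks. arXiv:2601.11107.

Lou M, Bresler G, Pananjady A (2024) Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Neufeld A, Dharamshi A, Gao LL, Witten D (2023) Data thinning for convolution-closed distributions. arXiv:2301.07276.

Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. *SIAM J. Optim.* 22(1).

Pflug GC, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763.

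Pinelis IF, Sakhanenko AI (1986) Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30(1).

Pomatto L, Strack P, Tamuz O (2020) Stochastic dominance under independent noise. *J. Political Econom.* 128(5).

Ruzsa IZ, Székely GJ (1983) Convolution quotients of nonnegative functions. *Monatsh. Math.* 95.

Wang C, Estes AS, Richard JPP (2026) Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166.

Zou J, Ahmed S, Sun XA (2018) Partially adaptive stochastic optimization for electric power generation expansion planning. *INFORMS J. Comput.* 30(2).

## Appendix A. Technical Proofs

In the relevant dimension, fix two real Schwartz functions. The first, $\psi$, is a probability density whose Fourier transform is supported in the unit ball. The second, $\varphi$, has Fourier transform equal to one on that ball. Then $f=\varphi*f$ for every integrable $f$ whose Fourier transform is supported in the unit ball.

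### A.1. Proof of Lemma 1

For a law $\mu$, let $Af=f-\mu*f$. Suppose that a probability density $\rho$ satisfies

$$|A^n\rho|\le2^{-n}\rho\qquad\text{for all }n\ge1. \tag{4}$$

Then $\nu=\sum_{n\ge0}A^n\rho$ converges in $L^1$ and is nonnegative. Also $\mu*\nu=(I-A)\nu=\rho$, so $\nu$ is a probability density. Thus (4) makes $\mu$ an exact convolution factor of $\rho$.

**Part (a).** In dimension one, let $\rho_1$ be the convolution of $\psi$ with the density proportional to $(1+|x|)^{-4}$. It is positive, has a finite second moment, and satisfies $\rho_1(x-y)\le(1+|y|)^4\rho_1(x)$. Since $\rho_1^{(n)}=\varphi'*\rho_1^{(n-1)}$, induction gives

$$|\rho_1^{(n)}|\le\Lambda^n\rho_1,\qquad \Lambda=\int|\varphi'(y)|(1+|y|)^4dy .$$

Let $R$ be $\Lambda\sqrt d$ times a vector of $d$ independent variables with density $\rho_1$, and let $\rho$ be its density. Then $\|R\|_2\le Cd$. Every partial derivative of $\rho$ of order $n$ is bounded in absolute value by $d^{-n/2}\rho$. Since $\sum_i|y_i|\le\sqrt d\,|y|$, any vectors $y^1,\dots,y^n$ satisfy

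$$|(y^1\cdot\nabla)\cdots(y^n\cdot\nabla)\rho|\le|y^1|\cdots|y^n|\,\rho .$$

In particular $|\nabla\log\rho|\le1$, so $\rho(x-y)\le e^{|y|}\rho(x)$.

Take $X_j\sim\mu$ and $u_j$ uniform on $[0,1]$, all independent. Iterating $Af(x)=\mathbb E[X_1\cdot\nabla f(x-u_1X_1)]$ gives

$$|A^n\rho(x)|\le\rho(x)\,\mathbb E\prod_{j=1}^n|X_j|e^{u_j|X_j|}=\rho(x)\big(\mathbb Ee^{|X_1|}-1\big)^n\le2^{-n}\rho(x).$$

This is (4).

**Part (b).** Let $s=6\ell$ and let $\rho$ be the density of $N(0,s^2I_d)$. Obtain $\mu_0$ from $\mu$ by moving the mass on $\{|y|>\ell\}$ to the origin. Then $\mu_0\in\mathcal M$ and $d_{TV}(\mu,\mu_0)\le\frac32e^{-\ell}$. In this part, define $A$ using $\mu_0$.

For independent standard Gaussian vectors $G,G'$, put

$$\chi=1-\int e^{y\cdot(G+iG')/s}\,d\mu_0(y).$$

We have $\rho(sG-y)/\rho(sG)=\mathbb E[e^{y\cdot(G+iG')/s}\mid G]$. The binomial expansion of $A^n$ therefore gives

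$$A^n\rho(sG)/\rho(sG)=\mathbb E[\chi^n\mid G]. \tag{5}$$

For fixed $y$, the variable $|y\cdot(G+iG')|$ has the law of $|y|Z$, where $Z^2$ is chi-squared with two degrees of freedom. Hence $\|Z\|_{2\ell}\le\sqrt{2\ell}$ and $\mathbb Ee^{Z^2/4}=2$. For $|y|\le\ell$, we have $|y|Z/s\le|y|/2+\ell Z^2/(2s^2)$.

We also use $|1-e^\zeta|\le|\zeta|e^{|\zeta|}$ for complex $\zeta$, and $ue^{u/2}\le e^u-1$ for $u\ge0$. The Minkowski and Hölder inequalities yield

$$\|\chi\|_\ell\le\frac1s\int|y|e^{|y|/2}d\mu_0(y)\ \|Z\|_{2\ell}\ \big\|e^{\ell Z^2/(2s^2)}\big\|_{2\ell}\le\frac{1}{2s}\sqrt{2\ell}\,\sqrt2\le\frac16 .$$

Let $f=\sum_{n=0}^{\ell-1}A^n\rho$. Then $\int f=1$ and $\mu_0*f=\rho-A^\ell\rho$. By (5), $\int|A^\ell\rho|\le6^{-\ell}$.

If $|\chi|\le1/2$, the sum $\sum_{n<\ell}\chi^n$ has nonnegative real part. Otherwise its modulus is at most $2(2|\chi|)^\ell$. By (5) and Jensen's inequality, $\int f^-\le2\cdot3^{-\ell}$. The probability density $\nu=f^+/\int f^+$ thus satisfies $\int|\nu-f|\le4\cdot3^{-\ell}$. Consequently,

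$$d_{TV}(\rho,\mu*\nu)\le\tfrac52\,3^{-\ell}+\tfrac32e^{-\ell}\le4e^{-\ell}.\qquad\square$$

### A.2. Two stability estimates

We use the discrete Gronwall inequality: if nonnegative numbers satisfy $f_t\le c+\sum_{s\le t}a_sf_{s-1}$ for all $t$, then $f_t\le c\exp(\sum_sa_s)$. Let $U$ be auxiliary randomness independent of $\omega$, and let $\mathcal G_t$ be generated by $U,\omega_1,\dots,\omega_t$.

**Lemma 2.** *(a) Run (1) and its noise-free version over consecutive periods $J$, from a common state independent of the shocks in $J$. Throughout $J$, their $L^2$ distance is at most $e^\alpha(\sum_{t\in J}\sigma_t^2)^{1/2}$. For light-tailed shocks, their $L^4$ distance is at most $Ce^\alpha\sigma$.*

*(b) Let $\tilde\xi$ be square integrable and adapted to $(\mathcal G_t)$, with $\tilde\xi_0=\xi_0$. Define its residual by*

$$r_t=\tilde\xi_t-\xi_0-\sum_{s\le t}\big[b_s(\tilde\xi_{s-1})+g_s(\tilde\xi_{s-1},\omega_s)\big].$$

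*Then $\max_t\|\xi_t-\tilde\xi_t\|_2\le\sqrt3\,e^{3(\alpha^2+\beta^2)/2}\max_t\|r_t\|_2$.*

*Proof.* (a) The difference is a sum of drift differences plus a martingale. The martingale has $L^2$ norm at most $(\sum_J\sigma_t^2)^{1/2}$. Martingale differences in a Hilbert space satisfy $\|\sum X_t\|_4\le3(\sum\|X_t\|_4^2)^{1/2}$ (Burkholder 1988), so under light tails its $L^4$ norm is at most $C\sigma$. Apply Gronwall's inequality in each norm.

(b) Let $f_t=\|\xi_t-\tilde\xi_t\|_2^2$. The terms $g_s(\xi_{s-1},\omega_s)-g_s(\tilde\xi_{s-1},\omega_s)$ are martingale differences. Their orthogonality and the Cauchy–Schwarz inequality give

$$f_t\le3\|r_t\|_2^2+3\sum_{s\le t}(\alpha\alpha_s+\beta_s^2)f_{s-1}.$$

Apply Gronwall's inequality again. $\square$

### A.3. Proof of Proposition 1

**The algorithm is well defined.** For independent mean-zero vectors $X_t$ in a Hilbert space and $\lambda>0$, Pinelis and Sakhanenko (1986) prove

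$$\mathbb E\cosh\Big(\lambda\Big|\sum_tX_t\Big|\Big)\le\prod_t\mathbb E\big(e^{\lambda|X_t|}-\lambda|X_t|\big). \tag{6}$$

Fix $\xi'_{t_k}$ and let $v\sim P_k$. By (3), $\sigma_t\le\eta$ for $t\in J_k$.

Suppose that $\theta=\infty$ and the shocks are light-tailed. Take $X_t=h_t(v_t)$ and $\lambda=1/\eta$. Comparing power series shows that factor $t$ in (6) is at most $1+\sigma_t^2/\eta^2$. Hence $\mathbb Ee^{|M_k(v)|/\eta}\le2e$.

Suppose instead that $\theta=2\eta$. Then

$$\mathbb P(\omega_t\notin N_t)\le\sigma_t^2/(4\eta^2)\le1/4. \tag{7}$$

Since $h_t(\omega_t)$ has mean zero, $|\mathbb Eh_t(v_t)|\le\frac43\sigma_t^2/(2\eta)$. These bounds sum to at most $2\eta/3$. The centered vectors $X_t=h_t(v_t)-\mathbb Eh_t(v_t)$ satisfy $|X_t|\le3\eta$ and $\mathbb E|X_t|^2\le\frac43\sigma_t^2$. Apply (6) with $\lambda=1/(3\eta)$, using $e^u-u\le1+u^2$ on $[0,1]$. This gives $\mathbb Ee^{|M_k(v)|/(3\eta)}\le2e^{4/27+2/9}\le3$.

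In both cases, Jensen's inequality gives

$$\mathbb Ee^{|M_k(v)|/(9\eta)}\le3/2. \tag{8}$$

Lemma 1 therefore supplies $\nu_k$, with $\delta\le K^{-5}$. The formulas for $\nu_k$ and for the maximal coupling are measurable in $\xi'_{t_k}$. All conditional sampling can thus be carried out with independent uniform variables, which we collect in $U$. Each $\omega'_t$ is $\mathcal G_t$-measurable.

**The substitute shocks have the correct law.** We show by induction that $(\omega'_1,\dots,\omega'_{t_k})$ has the law of $(\omega_1,\dots,\omega_{t_k})$, and that $R_k\sim\rho$ is independent of it. This is immediate for $k=0$.

Condition on $(\omega'_1,\dots,\omega'_{t_k})$, which fixes $\Pi_k$. By the induction hypothesis, $(v^k,Y_k)$ has law $P_k\otimes\nu_k$. It is independent of the true shocks after $t_k$.

The law of $(\omega_t,v^k_t)$, restricted to $N_t\times N_t$, is symmetric. Step 4 exchanges the coordinates on this set and otherwise leaves them unchanged, so it preserves their joint law. Hence $(\omega'_t)_{t\in J_k}$, $w^k$ and $Y_k$ are independent. Their laws are the true shock law, $P_k$ and $\nu_k$, respectively.

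It follows that $(R_{k+1},w^k,Y_k)$ has law $\Pi_k$ and is independent of $(\omega'_t)_{t\in J_k}$. In particular, $R_{k+1}\sim\rho$ whatever the conditioning history. If $k<m$, the shock $\omega'_{t_{k+1}}=\omega_{t_{k+1}}$ is independent of all these variables. This completes the induction, and its last step shows that $\omega'$ has the law of $\omega$.

**The errors telescope.** Let $I=\bigcup_kJ_k$ and

$$\Delta_t=\sum_{s\le t,\ s\in I}\big[h_s(\omega_s)-h_s(\omega'_s)\big].$$

For $s\in J_j$, the summand equals $h_s(w^j_s)-h_s(v^j_s)$, whether or not there is an alarm. For $t_k\le t<t_{k+1}$, we obtain

$$\Delta_t=\sum_{j<k}\big[M_j(w^j)-M_j(v^j)\big]+\sum_{t_k<s\le t}\big[h_s(\omega_s)-h_s(\omega'_s)\big]. \tag{9}$$

The second sum is the difference of two sums of orthogonal terms. By (3), its $L^2$ norm is at most $2\eta$.

Outside an event of probability at most $2K\delta$, the first sum equals $R_k-R_0$. By (8), its $L^4$ norm is at most $CK\eta$. By Hölder's inequality, the exceptional event contributes at most $CK\eta(2K\delta)^{1/4}\le C\eta$ in $L^2$. Therefore

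$$\|\Delta_t\|_2\le2\|R_0\|_2+C\eta .$$

**The data paths stay close.** The residual of $\xi'$ in Lemma 2(b) is

$$r_t=-\Delta_t+\sum_{s\le t,\ s\in I}\big[g_s(\xi'_{s-1},\omega'_s)-h_s(\omega'_s)\big]-\sum_{s\le t,\ s\in I}\big[g_s(\xi'_{s-1},\omega_s)-h_s(\omega_s)\big].$$

The first sum is a martingale in the filtration of $\omega'$. The second is a martingale in $(\mathcal G_t)$. By Lemma 2(a) and (3), $\|\xi'_{s-1}-\bar\xi_{s-1}\|_2\le e^\alpha\eta$ for $s\in I$. Each sum therefore has $L^2$ norm at most $\beta e^\alpha\eta$.

Since $\beta e^\alpha\le Ce^{(\alpha^2+\beta^2)/2}$, Lemma 2(b) gives

$$\max_t\|\xi_t-\xi'_t\|_2\le C\Gamma(\|R_0\|_2+\eta).$$

The two reservoirs have $\|R_0\|_2\le Cd\eta$ and $\|R_0\|_2\le C\sqrt d\,\log(2K)\,\eta$, respectively. $\square$

### A.4. Proofs of Theorems 1 and 2

Let $\pi$ be any policy. If $\omega'$ has the law of $\omega$, Assumption 2 gives

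$$\mathbb EF(\pi(\omega'),\xi)\le\mathbb EF(\pi(\omega),\xi)+L\max_t\mathbb E|\xi_t-\xi'_t|. \tag{10}$$

The decisions $\pi(\omega')$ always belong to $\mathcal X$. By Fubini's theorem, some fixed value of $U$ does at least as well as the left side of (10), so randomization can be removed. Taking $\omega'$ independent of $\omega$ and using Lemma 2(a) proves (2).

**Theorem 1.** Run Algorithm 1 with $\theta=\infty$. For $t<t_{k+1}$, the shocks $\omega'_1,\dots,\omega'_t$ depend only on $U,\omega_1,\dots,\omega_{t_k}$. For each fixed $U$, the policy $\pi(\omega')$ therefore respects the calendar. Apply (10) and Proposition 1, and take the infimum over $\pi$. $\square$

**Theorem 2.** By (2), we may assume $K\ge2$. Run Algorithm 1 with $K_0=\lfloor K/2\rfloor$ in place of $K$, and with $\theta=2\eta$. Let $Z$ be the number of alarms. Applying (7) conditionally on the past gives $\mathbb E2^Z\le e^{(K_0+1)/4}$.

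Let $\tau$ be the time of alarm number $\lceil K/2\rceil$, with $\tau=\infty$ if there is none. Markov's inequality gives

$$\mathbb P(\tau\le T)\le2^{-K/2}e^{K/8+1/4}\le2e^{-K/5}.$$

Almost surely, an alarm occurs at $t$ exactly when $\omega'_t\notin N_t$. Hence $\tau$ is a stopping time for $\omega'$. Replace the substitute shocks after $\tau$ by a fresh independent sample, included in $U$. The resulting sequence $\omega''$ still has the law of $\omega$. By Lemma 2(a), its data path satisfies

$$\mathbb E|\xi''_t-\xi'_t|\le2e^\alpha\sigma\,\mathbb P(\tau\le T)^{1/2}\le C\Gamma\sigma/\sqrt K .$$

In each period, complete the substitute shocks seen so far to a full sequence as follows. Before $\tau$, use $v^k$ for the rest of the current interval and fixed dummy values afterwards. From $\tau$ on, use $\omega''$ itself. Let the plan be the image of this sequence under $\pi$.

Since $\pi$ is nonanticipative, the plan agrees with $\pi(\omega'')$ through the current period. It changes only at calendar dates and at the first $\lceil K/2\rceil$ alarms, hence at most $K$ times. Applying (10) to $\omega''$, together with Proposition 1, completes the proof. $\square$

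### A.5. Proof of Theorem 3

Keeping unused coordinates constant, we may replace $d$ by $\min\{d,K\}$. Let $T$ be the least multiple of $d$ with $T\ge2K$, so that $T\le3K$. Let $i(t)$ cycle through $1,\dots,d$, and let $\mathbf e_i$ denote the unit vectors. Put

$$\xi_0=0,\qquad \xi_t=\xi_{t-1}+\omega_t\mathbf e_{i(t)},$$

with $\omega_t$ uniform on $[0,2]$. The shocks are light-tailed with $\sigma_t=1$, so $\sigma=\sqrt T$.

For real $x_t$ and $\bar t=d\lceil t/d\rceil$, define

$$F(x,z)=\frac{\sqrt d}{T}\sum_{t=1}^T\big|x_t-z_{\bar t,\,i(t)}\big| .$$

This cost has a linear programming representation. Assumption 2 holds with $L_t=d/T$ at positive multiples of $d$ and $L_t=0$ elsewhere, so $L=1$. Since $\xi_{\bar t,i(t)}=\xi_{t,i(t)}$, we have $V^{MS}=0$.

Consider an event-triggered policy. Call period $t$ *missed* if $|p^{t-1}_t-\xi_{t,i(t)}|>1/4$. Given the past, this has probability at least $3/4$. At most $K\le T/2$ periods contain a revision, so in expectation at least $T/4$ periods are missed and contain no revision. In these periods $x_t=p^{t-1}_t$. The expected cost is therefore at least

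$$\frac{\sqrt d}{16}=\frac{L\sigma}{16}\sqrt{\frac dT}\ge\frac{L\sigma}{28}\sqrt{\frac dK}.\qquad\square$$

### A.6. Proof of Theorem 4

**Part (a).** Rescale so that $\sigma=1$, and take $\theta=\infty$. Each interval sum $M=M_k(v)$ has mean zero and $\mathbb E|M|^2\le\eta^2=1/(K+1)$. We build an exact reservoir for rounded versions of all such vectors. Let $\varepsilon\le1/2$ be a power of two, chosen below.

*Rounding.* For $r\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1/(2\varepsilon)\}$, let $S_r=\{y:r<|y|\le2r\}$. Let $\mathcal N_r$ be a maximal $\varepsilon\max\{1,r^2\}$-separated subset of $S_r$. A volume comparison gives

$$|\mathcal N_r|\le\Big(\frac{5r}{\varepsilon\max\{1,r^2\}}\Big)^d .$$

Define $Q(y)=y$ for $|y|\le1$, and $Q(y)=0$ for $|y|>1/\varepsilon$. For $y\in S_r$ with $r\ge1$, let $Q(y)$ be a nearest point of $\mathcal N_r$. In all cases,

$$|Q(y)-y|\le\varepsilon|y|^2. \tag{11}$$

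*A common envelope.* Write $f_\varepsilon(x)=\varepsilon^{-d}f(x/\varepsilon)$ and $\Phi(x)=(1+|x|)^{-d-2}$. Put $q(x)=\mathbb E[\varphi_\varepsilon(x)-\varphi_\varepsilon(x-Q(M))]$. We claim that

$$|q(x)|\le H(x):=C_d\,\eta^2\Big[\varepsilon^{-2}\Phi_\varepsilon(x)+\sum_rr^{-2}\sum_{y\in\mathcal N_r}\Phi_\varepsilon(x-y)\Big].$$

On $\{|M|\le\varepsilon\}$, expand to second order. Since $\mathbb EM=0$, we have $|\mathbb E[M\mathbf 1_{|M|\le\varepsilon}]|\le\eta^2/\varepsilon$. Both the linear term and the remainder are thus at most $C_d\eta^2\varepsilon^{-2}\Phi_\varepsilon(x)$.

The event $\{|M|>\varepsilon\}$ has probability at most $\eta^2/\varepsilon^2$, so the unshifted terms $\varphi_\varepsilon(x)$ on it obey the same bound. Finally, $\mathbb P(M\in S_r)\le\eta^2/r^2$, and on this event $Q(M)$ lies within $\varepsilon$ of $\mathcal N_r$. This proves the claim. The envelope $H$ does not depend on the law of $M$.

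Set $W=\varepsilon^{-1}+\sum_r|\mathcal N_r|/r$. Then $\int H\le C_d\eta^2W/\varepsilon$ and $\int|x|H(x)\,dx\le C_d\eta^2W$. Moreover,

$$W\le C_d\,\varepsilon^{-d}\Big(\sum_{r\le1}r^{d-1}+\sum_{r>1}r^{-d-1}\Big)\le\begin{cases}C_d\,\varepsilon^{-d},&d\ge2,\\ C\varepsilon^{-1}\log(1/\varepsilon),&d=1.\end{cases}$$

Choose $\varepsilon$ within a factor two of a sufficiently large multiple, depending on $d$, of the rate in the theorem. If this forces $\varepsilon>1/2$, the result follows from (2). Otherwise, $\int H\le1/4$ and $\int|x|H(x)\,dx\le\varepsilon/4$.

*The reservoir.* Let $\rho$ be the probability density proportional to $\psi_\varepsilon*\sum_{n\ge0}(2H)^{*n}$, where the term $n=0$ is the unit mass at the origin. Then $H*\rho\le\rho/2$. The normalizing constant is at least one, so for $R\sim\rho$,

$$\mathbb E|R|\le C_d\,\varepsilon+2\int|x|H(x)\,dx\sum_{n\ge1}n2^{-(n-1)}\le C_d\,\varepsilon .$$

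Define $A$ as in Appendix A.1, using the law of $Q(M)$. Each $A^n\rho$ has Fourier transform supported in the ball of radius $1/\varepsilon$, so $A^{n+1}\rho=q*A^n\rho$. Induction gives (4). Hence $\rho$ is a $0$-reservoir for all the laws of $Q(M)$.

*The copy.* Run Algorithm 1 with this $\rho$, with $\delta=0$, and with $Q\circ M_k$ in place of $M_k$. The proof that $\omega'$ has the law of $\omega$ is unchanged. The rounded sums now telescope exactly, so (9) and (11) give

$$\mathbb E|\Delta_t|\le2\,\mathbb E|R|+2\varepsilon(K+1)\eta^2+2\eta\le C_d\,\varepsilon .$$

Since $g_t$ does not depend on the state,

$$\xi_t-\xi'_t=\Delta_t+\sum_{s\le t}[b_s(\xi_{s-1})-b_s(\xi'_{s-1})].$$

Gronwall's inequality gives $\mathbb E|\xi_t-\xi'_t|\le C_de^\alpha\varepsilon$. Now apply (10) as in the proof of Theorem 1.

**Part (b).** Let $n$ be the least positive even integer with $T:=n^{d+1}\ge4(K+1)$. Then $n\le5K^{1/(d+1)}$.

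By a volume comparison, the ball of radius $1/4$ centered at $\frac54\mathbf e_1$ contains $n^d$ points at mutual distance at least $1/(4n)$. Let $a_1,\dots,a_T$ cycle through these points. Each has norm at most $3/2$ and first coordinate in $[1,3/2]$.

Let $\omega_t$ be Bernoulli with mean $1/T$, and let demand be $\xi_t=\sum_{s\le t}a_s\omega_s$. A project with capacity vector $a_t$ is available only in period $t$, and $x_t\in\{0,1\}$ indicates whether it is built. Mismatches between capacity and demand cost

$$F(x,z)=\frac1T\sum_{t=1}^T\Big|\sum_{s=1}^ta_sx_s-z_t\Big| .$$

We may take $L=1$ and $\sigma=3/2$. The policy $x_t=\omega_t$ shows that $V^{MS}=0$.

Fix a policy with $K$ preannounced dates. Let $u_0$ be the first period in which it builds when all shocks vanish, with $u_0=\infty$ if it never does. At least $T/2-K-1\ge T/4$ periods $u\in\{1,\dots,T/2\}$ are neither a date nor equal to $u_0$.

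For each such $u$, consider the scenario whose only nonzero shock is $\omega_u$. Its probability is at least $1/(eT)$. Through period $u$, the policy acts as it does when all shocks vanish. Its first building period $u'$ therefore differs from $u$. There are two cases.

- If $|u'-u|\ge n^d$, consider the $n^d\le T/2$ periods starting at $\min\{u,u'\}$. In each, one of capacity and demand is zero and the other has norm at least one. The cost is at least $1/n$.
- If $0<|u'-u|<n^d$, then $a_{u'}\ne a_u$. In each period $t\ge u$, demand equals $a_u$. Capacity equals $0$ or $a_{u'}$, or has first coordinate at least two. The mismatch is thus at least $1/(4n)$ in more than $T/2$ periods, and the cost is at least $1/(8n)$.

Summing over these scenarios gives

$$V^{PA}(K)\ge\frac1{32en}\ge\frac{L\sigma}{700}\,K^{-1/(d+1)}.\qquad\square$$

### A.7. Proof of Theorem 5

Put $D=e^\alpha\sigma K^{3/2}$. In the ball of radius $D$ about the origin, choose a maximal $D/K^3$-separated set containing the origin. It has at most $(3K^3)^d$ points. Rounding to a nearest point defines a map $Q$ with

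$$|Q(y)-y|\le D/K^3+|y|^2/D\qquad\text{for all }y\in\mathbb R^d .$$

Let $\tilde\xi$ start at $\xi_0$ and follow (1), with the following correction at each date $t_k$, $k\ge1$. After the update in period $t_k$, let $W_k$ be the deviation from the noise-free path started at $\tilde\xi_{t_{k-1}}$. Replace this deviation by $q_k=Q(W_k)$.

By Lemma 2(a), $\|W_k\|_4\le Ce^\alpha\sigma$. Hence $\|q_k-W_k\|_2\le Ce^\alpha\sigma K^{-3/2}$. The residual of $\tilde\xi$ is a sum of at most $K$ such corrections. Lemma 2(b) therefore gives $\|\xi_t-\tilde\xi_t\|_2\le C\Gamma\sigma/\sqrt K$.

For $t_k\le t<t_{k+1}$, define the node of the tree to be $(q_1,\dots,q_k)$, with its true probability. This node determines $\tilde\xi_{t_k}$. Let its data $\hat\xi_t$ be the noise-free path started at $\tilde\xi_{t_k}$. The tree has at most $(3K^3)^{dK}$ scenarios.

By Lemma 2(a) and (3), $\|\hat\xi_t-\tilde\xi_t\|_2\le e^\alpha\eta$. Consequently, every policy $x$ satisfies

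$$\mathbb E|F(x,\hat\xi)-F(x,\xi)|\le C\Gamma L\sigma/\sqrt K. \tag{12}$$

This proves part (a). Every tree policy is a multi-stage policy, so it also gives $V^{tree}\ge V^{MS}-C\Gamma L\sigma/\sqrt K$.

For the reverse bound, note that $q_k$ is a function of $q_1,\dots,q_{k-1}$ and the shocks in $(t_{k-1},t_k]$. Conditionally on $(q_1,\dots,q_m)$, these groups of shocks are therefore independent, and the law of group $k$ depends only on $q_1,\dots,q_k$.

A randomized tree policy can thus sample group $k$ from its conditional law at date $t_k$, and pass the sampled shocks to any policy $x$ that respects the calendar. This reproduces the joint law of $(x,\hat\xi)$. Removing the randomization gives $V^{tree}\le\mathbb EF(x,\hat\xi)$. Combining this with (12) and Theorem 1 proves part (b). $\square$
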